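# Reconciling Independent Gaussian Forecasts under Changing Dependence: Recovery, Evaluation and a Cubic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic forecasts for a hierarchy are commonly reconciled by applying one map to every draw from a base forecast. At a single forecast origin, a linear map can turn independent Gaussian base forecasts into any coherent Gaussian distribution. We ask whether one map can keep doing so when correlations change between origins. The truth is taken to be Gaussian, the base forecasts are independent with exactly correct margins, and the map sees only the draw. With $m$ bottom-level series, the base forecasts of $m(m+1)/2$ suitable series determine the truth. We prove that reconciliation nevertheless requires order $m^3$ series. For large $m$ and any hierarchy with fewer than a small multiple of $m^3$ series, every map fails on most draws of a random, well-conditioned correlation matrix. Its total variation error is exponentially close to one, and its log and energy score regrets are at least of the order incurred by ignoring dependence. Linear maps fail in this way for hierarchies of any size. Conversely, we construct hierarchies and a nonlinear map whose total variation error with $n$ series is $O(m^3/n)$, uniformly over well-conditioned covariances. We also give sharp limits on exact and linear recovery for every $m\ge2$.

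**Keywords:** Forecasting, Hierarchical Time Series, Scoring Rules, Comparison of Experiments.

## 1 Introduction

Forecasts of a collection of series and of their aggregates are often produced separately, and then fail to add up. Reconciliation repairs this after the fact. For point forecasts, the standard methods are projections onto the subspace where the constraints hold (Hyndman et al., 2011; Wickramasuriya et al., 2019).

Panagiotelis et al. (2023) define a reconciled probabilistic forecast as the image of the base forecast under a map into this subspace. Their Theorem 4.3 shows, in particular, that a Gaussian truth can be recovered by a linear map from any nondegenerate Gaussian base forecast. They train one such map across many forecast origins by minimising a proper score. They also suggest that the recovery theorem explains why this works well when the base forecasts are independent. Later work has established log score optimality of MinT in a Gaussian setting (Wickramasuriya, 2024) and extended the framework to nonlinear constraints (Biswas et al., 2026). Wen and Pinson (2025) replace the linear map with a neural network, motivated by universal approximation.

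The recovery theorem, however, chooses the map after the truth has been fixed, whereas a trained map has to serve every origin. Suppose that correlations change over time. Independent base forecasts do register this, since the variance of an aggregate depends on the correlations between its components. With enough aggregates they determine the correlations completely. Can a fixed map pass this information on to the reconciled forecast, and how many series does it need?

This is a question about the deficiency of one statistical experiment relative to another (Le Cam, 1964). The closest result we know is that of Azizyan et al. (2018). They show that, up to logarithmic factors, order $m^3$ uniformly random one-dimensional projections are necessary and sufficient to *estimate* an $m\times m$ covariance matrix in spectral norm. Neither half of that result answers our question. A hierarchy is an arbitrary design, and a reconciliation map only has to produce one draw. Sampling can be much easier than estimation (Axelrod et al., 2022). Indeed, a spectral estimate requires order $m$ draws, so a reduction to estimation would give a lower bound of order only $m^2$. In the other direction, a small spectral error does not make two Gaussian distributions close. Treating the estimated covariance as accurate in that stronger sense would require order $m^4$ series in our construction.

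We make four contributions, all for Gaussian truths and independent base forecasts with correct margins. First, a convex family of covariance matrices that one map recovers exactly has dimension at most $m$. Second, a linear map that is correct at one covariance matrix reproduces, on average, at most a fraction $2/(m+2)$ of a change in its shape. Third, for large $m$, approximate recovery requires order $m^3$ series, whatever the hierarchy and the map, and linear maps never achieve it. This is our main result, and it involves no logarithmic factors. Fourth, order $m^3$ series suffice for suitable hierarchies and well-conditioned covariances.

Section 2 describes these results informally and Section 3 sets up the problem. Section 4 treats exact and linear recovery. The lower bound is stated in Section 5 and the matching construction in Section 6. Section 7 concludes, and the longer proofs are in Appendix A.

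## 2 Outline of Main Results

- **Theorem 4.1** concerns *exact recovery*. On a convex family of covariances, this is possible only if all changes are determined by the variances of at most $m$ mutually independent series. Even in the hierarchy $A=B+C$, no map follows the correlation of $B$ and $C$ over an interval while their variances stay fixed.
- **Theorem 4.2** shows that *linear reconciliation* has a fixed capacity for responding to changes in variance. Adding aggregates does not increase it.
- **Theorem 5.1** is the *cubic lower bound*. In high dimensions and below order $m^3$ series, no map improves on the regret of ignoring changing correlations by more than a constant factor.
- **Theorem 6.1** shows that the exponent three is *exact*. The map estimates a covariance matrix from the draw itself and samples from it. The estimate need not give an accurate distribution, because its errors cancel in the reconciled forecast.

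## 3 Hierarchical Forecasts with Changing Dependence

### 3.1 Base and reconciled forecasts

The $n$ series are $y=Sb$, where $b\in\mathbb R^m$ holds the bottom-level series and $m\ge 2$. We allow $S$ to be any real $n\times m$ matrix of rank $m$ with nonzero rows $s_1',\dots,s_n'$. At a given origin, the true predictive distribution of $b$ is $P=N(\beta,\Omega)$. Both parameters may change between origins.

**Definition 3.1** (Independent base forecast). A base draw $\hat y\in\mathbb R^n$ has independent components $\hat y_i\sim N(s_i'\beta,\ s_i'\Omega s_i)$.

Every series is therefore forecast perfectly when considered alone.

**Definition 3.2** (Fixed reconciliation map). A fixed map is a Borel function $g:\mathbb R^n\to\mathbb R^m$ that does not depend on $(\beta,\Omega)$. The reconciled draw is $Sg(\hat y)$, and $Q$ denotes the distribution of $g(\hat y)$. The map is *linear* if $g(\hat y)=d+G\hat y$. A *randomised* map may also use noise that is independent of $\hat y$ and has a fixed distribution.

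### 3.2 Regret

We compare $Q$ with $P$ in three ways:

$$
\Delta_{TV}=\sup_B|P(B)-Q(B)|,\qquad \Delta_{LS}=\mathrm{KL}(P\,\|\,Q),
$$

$$
\Delta_{ES}=-\frac12\iint|x-x^*|\,d(P-Q)(x)\,d(P-Q)(x^*).
$$

The last two are the excess expected log score and energy score of $Q$ over $P$. We set $\Delta_{ES}=\infty$ if $Q$ has no first moment. Both forecasts are coherent, so the log score comparison is legitimate. The first two quantities are unchanged if computed on the full hierarchy. The energy score is computed at the bottom level unless stated otherwise.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Recovery of the True Distribution

### 4.1 Exact recovery

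**Theorem 4.1** (Exactly recoverable families). *Let $\beta=0$ and let $\mathcal K$ be a nonempty convex set of positive definite matrices, with affine hull $\mathcal A$. Suppose that a fixed, possibly randomised, map gives $Q=P$ for every $\Omega\in\mathcal K$. Then:*

*(a) every $\Omega\in\mathcal A$ with $s_i'\Omega s_i>0$ for all $i$ is positive semidefinite;*

*(b) there are $k\le m$ series that are mutually independent under every $\Omega\in\mathcal K$ and whose variances determine $\Omega$ within $\mathcal A$. In particular, $\dim\mathcal K\le m$.*

*Proof.* Let $v_i(\Omega)=s_i'\Omega s_i$ and $\mathcal P=\{\Omega\in\mathcal A:v_i(\Omega)>0\text{ for all }i\}$. The base forecast is well defined on all of this convex, relatively open set.

Fix $u\in\mathbb R^m$. The expectation of a bounded function under an exponential family is analytic in the natural parameters, so $\mathrm E\cos(u'g(\hat y))$ is real analytic on $\mathcal P$. It equals $\exp(-u'\Omega u/2)$ on $\mathcal K$, which has nonempty interior in $\mathcal A$. The equality therefore holds on $\mathcal P$. A cosine is at most one, so $u'\Omega u\ge0$. This proves (a).

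The polyhedron $\overline{\mathcal P}$ lies in the positive semidefinite cone, and so contains no line. Relabel the series so that $v_1\ge0,\dots,v_k\ge0$ define it, with one inequality for each facet. Since there is no line, $(v_1,\dots,v_k)$ is injective on $\mathcal A$.

On facet $i$ we have $\Omega\succeq0$ and $s_i'\Omega s_i=0$, hence $\Omega s_i=0$. For distinct $i,j\le k$, the affine function $s_i'\Omega s_j$ thus vanishes on two distinct hyperplanes of $\mathcal A$, and so vanishes identically. The $k$ series are therefore independent. The vectors $s_1,\dots,s_k$ are orthogonal with respect to a positive definite matrix, so $k\le m$. ∎

The facet argument is in the spirit of Ramana's (1998) description of polyhedral sections of the semidefinite cone. Dimension $m$ is attained by bottom-up reconciliation with diagonal $\Omega$.

For an example, take $A=B+C$, where $B$ and $C$ have unit variances and correlation $\rho$. The three base variances $2+2\rho$, $1$ and $1$ determine $\rho$. They remain positive at $\rho=2$, so part (a) rules out exact recovery on any nondegenerate interval of correlations.

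### 4.2 Linear reconciliation

If $G$ has columns $g_i$, the reconciled covariance is $\Phi(\Omega)=\sum_i(s_i'\Omega s_i)g_ig_i'$. Suppose the weights are correct at a positive definite matrix $\Omega_0$, so that $\Phi(\Omega_0)=\Omega_0$. A relative change $H$ in the truth then causes a relative change $T(H)$ in the forecast, where

$$
T(H)=\Omega_0^{-1/2}\,\Phi\big(\Omega_0^{1/2}H\Omega_0^{1/2}\big)\,\Omega_0^{-1/2}.
$$

Perfect tracking would mean $T(H)=H$. Changes of shape, as opposed to overall scale, have $\operatorname{tr}H=0$.

**Theorem 4.2** (Response of linear reconciliation). *If $\Phi(\Omega_0)=\Omega_0$, then $\sum_i(SG)_{ii}^2\le m$. If $H$ is uniformly distributed over symmetric matrices with $\operatorname{tr}H=0$ and $\|H\|_F=1$, then*

$$
\mathrm E\langle T(H),H\rangle\le\frac{2}{m+2}.
$$

*Bottom-up reconciliation attains both bounds when $\Omega_0$ is diagonal.*

*Proof.* Put $a_i=\Omega_0^{1/2}s_i$ and $w_i=\Omega_0^{-1/2}g_i$. Then $T(H)=\sum_i(a_i'Ha_i)w_iw_i'$ and $T(I)=I$. The trace of $T$ as an operator on symmetric matrices is

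$$
\sum_i(a_i'w_i)^2\le\sum_i|a_i|^2|w_i|^2=\operatorname{tr}T(I)=m.
$$

Since $a_i'w_i=(SG)_{ii}$, this is the first bound. The direction $I$ contributes one to the operator trace. Its orthogonal complement has dimension $(m-1)(m+2)/2$ and contributes at most $m-1$, which gives the second bound. In the bottom-up case each nonzero $w_i$ is parallel to $a_i$, so equality holds. ∎

Here $(SG)_{ii}^2$ is the derivative of the reconciled variance of series $i$ with respect to its own base variance. With $m=15$, the average response to a change of shape is below 12%, however many aggregates are forecast. The inequality is a real analogue of the bound for measuring and re-preparing a quantum state (Bruß and Macchiavello, 1999).

## 5 Evaluation of Fixed Reconciliation Maps

Section 4 leaves open whether a nonlinear map can be nearly correct. To study this, let $H$ be a symmetric matrix with

$$
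H_{jj}=0,\qquad H_{jk}\sim N\big(0,\tfrac1{64m}\big)\ \text{ independently for }j<k. \tag{1}
$$

Let $\pi$ be the distribution of $\Omega=I+H$ conditional on $\|H\|\le1/2$. It is supported on correlation matrices with eigenvalues in $[1/2,3/2]$, and depends on neither the hierarchy nor the map.

When $\beta=0$, the natural benchmark is $Q=N(0,I)$, the bottom-up forecast that ignores dependence. Appendix A.1 shows that it has $\Delta_{LS}\le Cm$ and $\Delta_{ES}\le Cm^{-1/2}$.

**Theorem 5.1** (Cubic lower bound). *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $S$ be any hierarchy, and suppose that either*

*(i) $n\le cm^3$ and $g$ is any fixed, possibly randomised, map; or*

*(ii) $n$ is arbitrary and $g$ is a fixed linear map.*

*If $\beta=0$ and $\Omega\sim\pi$, then with probability at least $1-e^{-cm}$,*

$$
\Delta_{TV}\ge1-e^{-cm},\qquad\Delta_{LS}\ge cm,\qquad\Delta_{ES}\ge cm^{-1/2}.
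$$

*Proof.* See Appendices A.2 and A.3. ∎

The idea is that a draw $b$ from the truth leans towards directions of high variance, so $b'Hb/|b|^2$ exceeds a positive constant with high probability. We show that, once a small subspace is removed, no function of the base draw can find such a direction.

The theorem also covers a map trained on past data, provided that the current $\Omega$ is independent of those data. In that case no amount of training data or network capacity avoids the bound. Since $S$ is arbitrary, it can also be replaced by $S(S'S)^{-1/2}$. This gives the same result for the energy score on the full hierarchy, with $\pi$ defined in orthonormal coordinates on the coherent subspace.

## 6 Reconciliation above the Threshold

Let $S_\pm$ have the $m^2$ rows $e_j'$ and $(e_j\pm e_k)'$ for $j<k$, where $e_j$ is the $j$th unit vector. Stack $r$ copies of $S_\pm$, so that $n=rm^2$. The copies may be viewed as separate forecasters of each series, or as $r$ base draws used to produce one reconciled draw.

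**Algorithm 1** (Reconciliation of one draw $\hat y$).

1. For each row $s'$ of $S_\pm$, compute the unbiased sample variance $V(s)$ of its $r$ entries in $\hat y$. Let $\hat\beta_j$ be the sample mean for row $e_j'$.
2. Set $\hat\Omega_{jj}=(1-1/r)V(e_j)$ and $\hat\Omega_{jk}=\hat\Omega_{kj}=\{V(e_j+e_k)-V(e_j-e_k)\}/4$.
3. If $\hat\Omega$ has an eigenvalue outside $[1/4,2]$, replace it by $I$.
4. Return $g(\hat y)=\hat\beta+\hat\Omega^{1/2}\xi$, where $\xi\sim N(0,I)$ is independent of $(\hat\beta,\hat\Omega)$.

Step 4 needs no external randomness. The normalised residual vector of the entries for $e_j'$ is uniform on a sphere and independent of their mean and variance. For $r\ge3$, a quantile transform of its first coordinate supplies $\xi_j$.

**Theorem 6.1** (Cubic upper bound). *There are absolute constants $C_0$ and $C$ such that the following hold for $r\ge C_0m$.*

*(a) For every $\beta\in\mathbb R^m$ and every $\Omega$ with eigenvalues in $[1/2,3/2]$, Algorithm 1 satisfies*

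$$
\Delta_{TV}\le C\frac mr,\qquad\Delta_{LS}\le C\sqrt m,\qquad\Delta_{ES}\le C\frac{\sqrt m}{r^2}.
$$

*(b) If $m$ is large and $r\le m^2/200$, there is a zero–one summing matrix with at most $3rm^2$ rows, all distinct, and a randomised map that attains the same bounds for $\beta=0$ and all such $\Omega$.*

*Proof.* See Appendix A.4. ∎

Table 1 compares the two theorems. The best attainable regret under each score falls by a power of $m$ while the number of series changes by only a constant factor. For $S_\pm$ itself, order $m$ base draws per reconciled draw are necessary and sufficient for a small constant total variation error.

*Table 1: Worst-case error over Gaussian truths with covariance eigenvalues in $[1/2,3/2]$, for large $m$.*

| Hierarchy and map | $\Delta_{TV}$ | $\Delta_{LS}$ | $\Delta_{ES}$ |
|---|---|---|---|
| Any $n$, any linear map | $\ge1-e^{-cm}$ | $\ge cm$ | $\ge cm^{-1/2}$ |
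| $n\le cm^3$, any map | $\ge1-e^{-cm}$ | $\ge cm$ | $\ge cm^{-1/2}$ |
| $n=rm^2\ge C_0m^3$, Algorithm 1 | $\le Cm^3/n$ | $\le C\sqrt m$ | $\le Cm^{-3/2}$ |

## 7 Conclusions

A fixed reconciliation map can supply a dependence structure that stays the same. Its ability to transmit one that changes is far more limited. For independent Gaussian base forecasts with correct margins, order $m^2$ series can determine a well-conditioned truth, but order $m^3$ are needed before a fixed map can reproduce it.

The results indicate what has to be altered when correlations move unpredictably. One option is to model dependence in the base forecast. Another is to give the map the base means and variances as inputs. With the bottom-level series and all pairwise sums, this recovers a Gaussian truth exactly.

We have not optimised the constants, and those in Theorem 5.1 are too weak for numerical use at ordinary hierarchy sizes. There, Theorems 4.1 and 4.2 are the relevant statements. It remains open whether the threshold has a sharp constant, and how it falls when changes in correlation are persistent or of low rank.

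## A Theorem Proofs

### A.1 Preliminaries

We use the following standard facts (Vershynin, 2018; Boucheron et al., 2013; Janson, 1997).

- *Bernstein's inequality.* For independent centred $\zeta_i$ with sub-exponential norms at most $C$,
$$\Pr\Big(\Big|\sum a_i\zeta_i\Big|\ge t\Big)\le2\exp\Big\{-c\min\Big(t^2\big/\sum a_i^2,\ t\big/\max|a_i|\Big)\Big\}.$$
- *Nets.* The unit ball and unit sphere of $\mathbb R^m$ have $\eta$-nets of size at most $(1+2/\eta)^m$. For symmetric $W$, $\|W\|\le2\max|x'Wx|$, with the maximum taken over a $1/4$-net of the sphere.
- *Gaussian concentration.* An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- *Poincaré's inequality.* Under $N(0,\Omega)$, $\operatorname{Var}f\le\|\Omega\|\,\mathrm E|\nabla f|^2$.
- *Hypercontractivity.* A quadratic polynomial $p$ in Gaussian variables satisfies $\mathrm Ep^8\le C(\mathrm Ep^2)^4$.

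Direct integration gives, for symmetric $\Psi$ with $\|\Psi\|<1$,

$$
\int\left(\frac{dN(0,I+\Psi)}{dN(0,I)}\right)^2dN(0,I)=\det(I-\Psi^2)^{-1/2}. \tag{2}
$$

For $H$ as in (1), $|w|\le1$ and $t>0$,

$$
\Pr(w'Hw\ge t)\le e^{-16mt^2},\qquad\Pr(\|H\|>1/2)\le2e^{-m}. \tag{3}
$$

The first bound holds because $\operatorname{Var}(w'Hw)\le1/(32m)$. For the second, a Gaussian orthogonal ensemble matrix with off-diagonal variance $\tau^2$ has $\mathrm E\lambda_{\max}\le2\tau\sqrt m$ (Davidson and Szarek, 2001). By Jensen's inequality, deleting its diagonal does not increase this expectation. Thus $\mathrm E\lambda_{\max}(\pm H)\le1/4$, and Gaussian concentration applies with $L^2=1/(32m)$.

Finally, let $\theta$ be uniform on the unit sphere, and let $F_\theta^P$ and $F_\theta^Q$ be the distribution functions of $\theta'b$ under $P$ and $Q$. We have $|x|=\mathrm E|\theta'x|/\mathrm E|\theta_1|$ and $\mathrm E|\theta_1|\ge c/\sqrt m$. In one dimension, the energy score regret is the squared $L^2$ distance between distribution functions. Hence

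$$
\Delta_{ES}\le C\sqrt m\ \mathrm E_\theta\int(F_\theta^P-F_\theta^Q)^2\,dx. \tag{4}
$$

For the benchmark of Section 5, the integral is at most $C(\theta'H\theta)^2$, and

$$\mathrm E_\theta(\theta'H\theta)^2=\frac{2\|H\|_F^2}{m(m+2)}\le\frac1{2m}.$$

Thus $\Delta_{ES}\le Cm^{-1/2}$. Also $\Delta_{LS}=-\frac12\log\det(I+H)\le Cm$.

### A.2 Finding a direction of high variance

Put $u_i=s_i/|s_i|$, and let $A_i$ be $u_iu_i'$ with its diagonal set to zero. Then $\|A_i\|_F\le1$ and $u_i'Hu_i=\langle A_i,H\rangle$.

Draw $H$ from (1) without conditioning. Given $H$, let $x_1,\dots,x_n$ be independent centred Gaussians, where the variance of $x_i$ is $1+\langle A_i,H\rangle$ clipped to $[1/2,3/2]$. When $\|H\|\le1/2$ no clipping occurs, and $x$ has the distribution of $(\hat y_i/|s_i|)_i$. We therefore regard $g$ as a function of $x$.

**Lemma A.1.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $m_\eta$ with the following property. Suppose that $m\ge m_\eta$, and that either $n\le c_\eta m^3$ or $g$ is linear. Then there is a nonrandom orthogonal projection $\Pi$, of rank at least $(1-\eta)m$, such that $z=\Pi g(x)/|\Pi g(x)|$ satisfies*

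$$
\Pr(z'Hz\ge3\eta)\le8e^{-\eta^2m}.
$$

*Here $z=0$ if $\Pi g(x)=0$.*

Gaussian matrix priors are also used for cubic lower bounds in quantum tomography (Chen et al., 2023). Step 2 below adapts to quadratic maps Talagrand's proof of the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see Ledoux and Talagrand, 1991, Section 3.3).

*Proof for $n\le c_\eta m^3$.* By conditioning on any auxiliary noise, we may take $g$ to be deterministic. We also take $c_\eta\le1$.

**Step 1: remove heavily observed directions.** The matrix $\sum_iA_i^2$ has trace at most $n$, so at most $\eta m$ of its eigenvalues exceed $n/(\eta m)$. Let $\mathcal V$ be the span of the remaining eigenvectors, and let $\Pi$ project onto $\mathcal V$. Then

$$
\sum_i|A_iv|^2\le\frac n{\eta m}\qquad\text{for }v\in\mathcal V,\ |v|\le1. \tag{5}
$$

Let $\mathcal N$ be an $\eta$-net of the unit ball of $\mathcal V$, contained in that ball, with $|\mathcal N|\le(3/\eta)^m$. Let $v(x)\in\mathcal N$ be nearest to $z$. If $\|H\|\le1/2$, then $|z'Hz-v(x)'Hv(x)|\le\eta$.

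**Step 2: group the net around few centres.** Define $F(y)=(y'A_iy)_{i\le n}$ and set

$$
\sigma^2=\frac1{\eta^2m},\qquad\rho^2=\frac{24n}{\eta^4m^2},\qquad K=\{a\in\mathbb R^n:|a|\le\rho,\ \max_i|a_i|\le m^{-1/16}\}.
$$

For $v\in\mathcal N$ and $\xi\sim N(0,I_m)$, put $\delta=F(v+\sigma\xi)-F(v)$. Since $\operatorname{tr}A_i=0$,

$$
\mathrm E\delta_i^2=4\sigma^2|A_iv|^2+2\sigma^4\|A_i\|_F^2.
$$

By (5), $\mathrm E|\delta|^2\le\rho^2/4$, so $\Pr(|\delta|>\rho)\le1/4$. For $\sigma\le1$, hypercontractivity gives $\mathrm E\delta_i^8\le C\sigma^8$. Hence, for large $m$,

$$
\Pr\big(\max_i|\delta_i|>m^{-1/16}\big)\le Cn\sigma^8m^{1/2}\le C\eta^{-8}m^{-1/2}\le\tfrac14.
$$

The set $U_v=\{y:F(y)\in F(v)+K\}$ therefore has probability at least $1/2$ under $N(v,\sigma^2I)$. Under $N(0,\sigma^2I)$, the likelihood ratio of these two Gaussians has second moment $e^{|v|^2/\sigma^2}\le e^{\eta^2m}$. By Cauchy–Schwarz, $U_v$ has probability at least $e^{-\eta^2m}/4$ under $N(0,\sigma^2I)$.

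Choose a maximal $\mathcal N_0\subseteq\mathcal N$ for which the sets $F(w)+K$, $w\in\mathcal N_0$, are disjoint. The sets $U_w$ are then disjoint, so $|\mathcal N_0|\le4e^{\eta^2m}$. By (3),

$$
\Pr\Big(\max_{w\in\mathcal N_0}w'Hw\ge\eta\Big)\le4e^{-15\eta^2m}. \tag{6}
$$

By maximality, each $v\in\mathcal N$ has a centre $w\in\mathcal N_0$ with $F(v)-F(w)\in2K$. Let $D_v$ be $vv'-ww'$ with its diagonal set to zero. Then

$$
\|D_v\|_F^2\le2,\qquad\langle H,D_v\rangle=v'Hv-w'Hw,\qquad(\langle A_i,D_v\rangle)_{i\le n}\in2K. \tag{7}
$$

Outside the event in (6) and the event $\|H\|>1/2$, the inequality $z'Hz\ge3\eta$ implies $\langle H,D_{v(x)}\rangle\ge\eta$.

**Step 3: shift the parameter.** On symmetric matrices with zero diagonal, $H$ has density $p(H)\propto\exp(-16m\|H\|_F^2)$. Define

$$
H_v=H-\tfrac\eta2D_v,\qquad R_v=\frac{p(x\mid H_v)}{p(x\mid H)}.
$$

For each fixed $x$, the map $H\mapsto H_{v(x)}$ is a translation. Integrating over $H$ first gives

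$$
\mathrm E\left[\frac{p(H_{v(x)})}{p(H)}R_{v(x)}\right]=\iint p(H_{v(x)})\,p(x\mid H_{v(x)})\,dH\,dx=1.
$$

If $\langle H,D_v\rangle\ge\eta$, then by (7),

$$
\log\frac{p(H_v)}{p(H)}=16m\Big(\eta\langle H,D_v\rangle-\frac{\eta^2}4\|D_v\|_F^2\Big)\ge8\eta^2m.
$$

Markov's inequality now yields

$$
\Pr\big(\langle H,D_{v(x)}\rangle\ge\eta,\ R_{v(x)}\ge e^{-4\eta^2m}\big)\le e^{-4\eta^2m}. \tag{8}
$$

**Step 4: control all likelihood ratios.** Let $f_a$ be the $N(0,a)$ density. Take $a,a^*\in[1/2,3/2]$ and $\lambda\ge1$ with $\lambda|a-a^*|\le1/4$, and put $q=1-a/a^*$. Then

$$
\log\int\Big(\frac{f_a}{f_{a^*}}\Big)^\lambda f_a=-\frac\lambda2\log(1-q)-\frac12\log(1+\lambda q)\le\lambda^2q^2\le4\lambda^2(a-a^*)^2.
$$

Here we used $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$.

Take $\lambda=\{2+\log(3/\eta)\}/\eta^2$, and let $m$ be large enough that $\lambda m^{-1/16}\le1/4$. Clipping does not increase distances, so by (7) the variance vectors under $H$ and $H_v$ differ by an element of $K$. Thus $\mathrm E[R_v^{-\lambda}\mid H]\le e^{4\lambda^2\rho^2}$ for each fixed $v$.

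Choose $c_\eta=\eta^4/(96\lambda^2)$, so that $4\lambda^2\rho^2\le m$. A union bound gives

$$
\Pr\Big(\min_{v\in\mathcal N}R_v<e^{-4\eta^2m}\Big)\le(3/\eta)^me^{m-4\lambda\eta^2m}\le e^{-m}. \tag{9}
$$

Adding (6), (8), (9) and the second bound in (3) proves the claim. ∎

*Proof for linear $g$.* Take $\Pi=I$ and write $g(x)=d+\sum_ix_ig_i$. Choose coordinates on the span of the $g_i$ in which they become vectors $w_i$ with $\sum_iw_iw_i'=I$. Then $\sum_i|w_i|^2\le m$.

Put $h_i=u_i'Hu_i$ and $\Psi=\sum_ih_iw_iw_i'$. When $\|H\|\le1/2$, we have $\|\Psi\|\le1/2$, and $g(x)-d$ has distribution $N(0,I+\Psi)$ in these coordinates. Since $h_ih_j\le(h_i^2+h_j^2)/2$,

$$
\|\Psi\|_F^2=\sum_{i,j}h_ih_j(w_i'w_j)^2\le\sum_ih_i^2|w_i|^2.
$$

Each $h_i$ is centred Gaussian with variance at most $1/(32m)$, so $\mathrm Ee^{8mh_i^2}\le\sqrt2$. Jensen's inequality with weights $|w_i|^2/m$, and any remaining weight placed on zero, gives $\mathrm Ee^{8\|\Psi\|_F^2}\le\sqrt2$. Hence $\Pr(\|\Psi\|_F^2>\eta^2m)\le\sqrt2e^{-8\eta^2m}$.

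If $\|H\|\le1/2$ and $\|\Psi\|_F^2\le\eta^2m$, the quantity in (2) is at most $e^{\eta^2m}$. If $g(x)$ were instead drawn with $\Psi=0$, independently of $H$, then (3) would bound the probability of $z'Hz\ge3\eta$ by $e^{-144\eta^2m}$. By Cauchy–Schwarz,

$$
\Pr(z'Hz\ge3\eta)\le2e^{-m}+\sqrt2e^{-8\eta^2m}+e^{-71\eta^2m}\le8e^{-\eta^2m}.\qquad∎
$$

### A.3 Proof of Theorem 5.1

Apply Lemma A.1 with $\eta=2^{-10}$, and define

$$
M=\Pi(H-3\eta I)\Pi,\qquad B=\{b:b'Mb>0\}.
$$

The event $g(x)\in B$ implies $z'Hz>3\eta$. Also, $32m\|H\|_F^2$ is chi-squared with $m(m-1)/2$ degrees of freedom. By (3), Bernstein's inequality, and Markov's inequality applied to the lemma, the following hold with probability at least $1-e^{-cm}$ for large $m$:

$$
\|H\|\le\tfrac12,\qquad\|H\|_F^2\ge\frac m{128},\qquad Q(B)\le e^{-\eta^2m/2}. \tag{10}
$$

The same is true under $\pi$, after reducing $c$. Fix such an $H$ and put $\Omega=I+H$. Note that $\|M\|\le2/3$.

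**Total variation and log score.** Since $\operatorname{tr}H=0$ and $I-\Pi$ has rank at most $\eta m$,

$$
|\operatorname{tr}(\Pi H)|\le\frac{\eta m}2,\qquad\|\Pi H\Pi\|_F^2\ge\|H\|_F^2-\frac{\eta m}2,\qquad\operatorname{tr}(\Pi\Omega)\le m.
$$

Therefore

$$
\operatorname{tr}(M\Omega)=\operatorname{tr}(\Pi H)+\|\Pi H\Pi\|_F^2-3\eta\operatorname{tr}(\Pi\Omega)\ge\frac m{128}-4\eta m=\frac m{256}. \tag{11}
$$

Under $P$, the form $b'Mb$ is a weighted sum of $m$ independent $\chi_1^2$ variables. The weights are at most one in absolute value, and the mean is given by (11). Bernstein's inequality gives $P(B)\ge1-e^{-cm}$. Together with (10), this proves the bound on $\Delta_{TV}$. The data processing inequality gives

$$
\Delta_{LS}\ge P(B)\log\frac1{Q(B)}-\log2\ge cm.
$$

**Energy score.** Let $\nu=P-Q$ and $J_t=\int bb'e^{-t|b|^2/2}\,d\nu(b)$. We use the identity

$$|a|=(2\pi)^{-1/2}\int_0^\infty(1-e^{-t|a|^2/2})\,t^{-3/2}\,dt$$

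and the expansion

$$
e^{-t|a-b|^2/2}=e^{-t|a|^2/2}e^{-t|b|^2/2}\sum_{k\ge0}\frac{t^k(a'b)^k}{k!}.
$$

Every term of the expansion is a positive semidefinite kernel. Keeping only $k=2$ gives

$$
\Delta_{ES}=\frac1{2\sqrt{2\pi}}\int_0^\infty t^{-3/2}\iint e^{-t|a-b|^2/2}\,d\nu(a)\,d\nu(b)\,dt\ \ge\ c\int_{1/m}^{2/m}t^{1/2}\|J_t\|_F^2\,dt. \tag{12}
$$

Fix $t\in[1/m,2/m]$. Then $\det(I+t\Omega)^{-1/2}\ge e^{-1}$ and $\|\Omega-\Omega(I+t\Omega)^{-1}\|\le9/(2m)$. By (11), for large $m$,

$$
\int b'Mb\,e^{-t|b|^2/2}dP=\det(I+t\Omega)^{-1/2}\operatorname{tr}\{M\Omega(I+t\Omega)^{-1}\}\ge e^{-1}\Big(\frac m{256}-3\Big).
$$

The integrand is nonpositive outside $B$ and at most $m$ everywhere, so its integral under $Q$ is at most $mQ(B)$. Thus $\langle M,J_t\rangle\ge cm$. Since $\|M\|_F\le\sqrt m$, we obtain $\|J_t\|_F^2\ge cm$. Substituting in (12) gives $\Delta_{ES}\ge cm^{-1/2}$. ∎

### A.4 Proof of Theorem 6.1

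Let $W=\hat\Omega-\mathrm E\hat\Omega$, with $\hat\Omega$ taken from Step 2 of Algorithm 1. We have $\mathrm E\hat\Omega=\Omega-\operatorname{diag}(\Omega)/r$, and $\hat\beta\sim N(\beta,\operatorname{diag}(\Omega)/r)$ independently of $\hat\Omega$. For $r\ge7$, it follows that $Q$ is a mixture of distributions $N(\beta,\Gamma)$ with two properties.

- **(P1)** Always $I/4\preceq\Gamma\preceq3I$. Moreover, $\Gamma=\Omega+W$ whenever $W$ lies in the set $\mathcal W$ of symmetric matrices with norm at most $1/100$.
- **(P2)** The entries $W_e$, indexed by $e=(j,k)$ with $j\le k$, are independent. Each is an average of at least $r-1$ independent centred variables with sub-exponential norm at most $C$.

The bounds depend only on these properties. By translation, take $\beta=0$. For unit $\theta$ and large $C_0$, property (P2), Bernstein's inequality and a $1/4$-net give

$$
\mathrm EW_e^4\le\frac C{r^2},\qquad\mathrm E(\theta'W\theta)^2\le\frac Cr,\qquad\Pr(W\notin\mathcal W)\le2e^{-cr}. \tag{13}
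$$

**Total variation.** We resample one entry at a time, as in Stein's method. Fix a Borel function $f:\mathbb R^m\to[0,1]$ and let $h(y)=\mathrm Ef(y+\xi/2)$, with $\xi\sim N(0,I)$. For $Z\in\mathcal W$ put $\gamma_Z=N(0,\Omega-I/4+Z)$ and

$$
L(Z)=\int f\,dN(0,\Omega+Z)=\int h\,d\gamma_Z.
$$

Write $\partial_e$ for differentiation in the entry $Z_{jk}=Z_{kj}$. The heat equation gives

$$\partial_eL=\kappa_e\int\partial_j\partial_kh\,d\gamma_Z,\qquad\partial_e^2L=\kappa_e^2\int\partial_j^2\partial_k^2h\,d\gamma_Z,$$

where $\kappa_e=1$ for $j<k$ and $\kappa_e=1/2$ for $j=k$.

In terms of Hermite polynomials, $\partial^\alpha h(y)=2^{|\alpha|}\mathrm E[f(y+\xi/2)\mathrm{He}_\alpha(\xi)]$. By Bessel's inequality, $|\partial_j\partial_kh|\le C$ and $\sum_{j\le k}(\partial_j^2\partial_k^2h)^2\le C$ at every point. Hence

$$
|\partial_eL|\le C,\qquad\sum_ea_e(Z)^2\le C,\qquad\text{where }a_e(Z)^2=\int(\partial_j^2\partial_k^2h)^2\,d\gamma_Z. \tag{14}
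$$

Suppose that $Z,Z^*\in\mathcal W$ differ only in entry $e$. Their difference has rank at most two and norm at most $1/50$, while $\gamma_Z$ has covariance at least $0.24I$. By (2), $\int(d\gamma_{Z^*}/d\gamma_Z)^2d\gamma_Z\le2$. Cauchy–Schwarz then gives

$$
|\partial_e^2L(Z^*)|\le\sqrt2\,a_e(Z). \tag{15}
$$

For $t\in[0,1]$, let $\phi_{e,t}(Z)=\partial_eL(tZ)$ on $\mathcal W$ and zero elsewhere. Let $W^{(e)}$ be $W$ with entry $e$ replaced by an independent copy $W_e^*$. Since $W_e$ is centred and independent of $W^{(e)}$,

$$
\mathrm E\big[\{L(W)-L(0)\}\,1\{W\in\mathcal W\}\big]=\int_0^1\sum_e\mathrm E\big[W_e\{\phi_{e,t}(W)-\phi_{e,t}(W^{(e)})\}\big]\,dt.
$$

If both $W$ and $W^{(e)}$ lie in the convex set $\mathcal W$, then (15) bounds the difference on the right by $\sqrt2\,|W_e-W_e^*|\,a_e(tW)$. By Cauchy–Schwarz over $e$, (13) and (14), these terms contribute at most

$$
C\,\mathrm E\Big\{\sum_eW_e^2(W_e-W_e^*)^2\Big\}^{1/2}\le C\frac mr.
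$$

The remaining terms contribute at most $Cm^2\Pr(W\notin\mathcal W)^{1/2}\le Cm/r$. Finally, by (P1), $\int f\,d(Q-P)$ differs from the left side by at most $\Pr(W\notin\mathcal W)$. Therefore $\Delta_{TV}\le Cm/r$.

**Log score.** Let $p$ and $q$ be the densities of $P$ and $Q$, and put $\ell=\log(p/q)$. Since $\nabla\log q(b)$ is a weighted average of the vectors $-\Gamma^{-1}b$, we have $|\nabla\ell(b)|\le6|b|$. Poincaré's inequality gives $\operatorname{Var}_P\ell\le81m$.

For large $C_0$ we also have $P(\ell>\log2)\le2\Delta_{TV}\le1/2$, so $\ell$ has a median of at most $\log 2$. A mean and a median differ by at most one standard deviation. Hence $\Delta_{LS}=\mathrm E_P\ell\le\log2+9\sqrt m$.

**Energy score.** For unit $\theta$, put $\varepsilon=\theta'(\Gamma-\Omega)\theta$. By (P1) and (13), $|\mathrm E\varepsilon|\le C/r$ and $\mathrm E\varepsilon^2\le C/r$. For $v\in[1/4,3]$, the first two derivatives in $v$ of the $N(0,v)$ distribution function at $x$ are bounded by $Ce^{-x^2/8}$. Taylor's theorem gives

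$$|F_\theta^Q(x)-F_\theta^P(x)|\le Ce^{-x^2/8}/r.$$

By (4), $\Delta_{ES}\le C\sqrt m/r^2$. This proves (a).

**Distinct rows.** Identify a zero–one row with a subset of $\{1,\dots,m\}$. Let $v(\cdot)$ be the variance of the corresponding sum, and let juxtaposition denote union. For disjoint four-element sets $A$ and $B$ that avoid the displayed indices,

$$
2\Omega_{jk}=v(Ajk)-v(Aj)-v(Ak)+v(A)\qquad(j\ne k),
$$

$$
\Omega_{jj}=v(Aj)+v(Bj)-v(ABj)+v(AB)-v(A)-v(B).
$$

For each entry of $\Omega$, choose $r$ instances of its identity without ever reusing a row. Together with the $m$ bottom-level rows, this takes at most $3rm^2$ rows for $m\ge5$.

The choice can be made greedily. Each row already used excludes at most one candidate for $A$ and, given $A$, at most two candidates for $B$. There are at least $\binom{m-5}4$ candidates, which exceeds $6rm^2$ when $r\le m^2/200$ and $m$ is large.

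When $\beta=0$, replace each variance by the square of the corresponding base draw, and average over the $r$ instances. The resulting $\hat\Omega$ is unbiased. Its error satisfies (P2), because no row is reused and each has at most nine ones. Apply Steps 3 and 4 of Algorithm 1 with $\hat\beta=0$ and external noise $\xi$. Then (P1) also holds, which proves (b). ∎
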